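# The Tail Index of LLM Output Length: A Perspective from Unstable Equilibria of the Attention Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work on length prediction models the output length of an LLM on a fixed prompt as heavy-tailed. Yet a fixed transformer has bounded logits, so ordinary softmax sampling gives it a geometric tail. We ask whether such a network can produce a true power law, and what determines the exponent. We answer this for transformers of any depth, with no or periodic positional encoding, under truncated sampling such as top-$k$, nucleus or min-$p$. The mechanism is a *trap*: an equilibrium of the attention cache at which truncation removes the stop token. An accessible hyperbolic trap with feedback eigenvalues $\mu_i$ forces $\mathbb P(L>n)\ge n^{-\alpha-o(1)}$, where $\alpha=\sum_i(\operatorname{Re}\mu_i-1)_+$. When finitely many such traps are the only way for the limiting dynamics to avoid stopping, the smallest accessible index is the exact tail exponent. Every positive exponent occurs, and power laws persist on open sets of weights. In particular, generation can stop almost surely and still have infinite mean length, robustly in the weights.

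## 1 Introduction

Serving systems use output-length predictions to reserve memory and order requests. Wang et al. (2026) observe that repeated generations from one prompt have widely varying lengths, with occasional very long outputs. They model the length by a distribution with a bounded $(1+\epsilon)$-th moment, and train predictors on medians or histograms of repeated samples. Zheng et al. (2026) report similar tails.

These works do not derive the tail from the network, and there is an obstacle to doing so. The hidden states of a fixed transformer are bounded. Under softmax sampling, the stop token therefore has probability bounded away from zero at every step (Du et al., 2023). Truncated sampling removes this bound, and is known to permit generations that never stop (Welleck et al., 2020). Neither fact produces a power law. This leaves a basic question:

> *Can a fixed transformer, on a fixed prompt, have a power-law output length? If so, which property of its weights sets the exponent?*

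We show that it can, and we compute the exponent. A long generation may settle into a self-consistent pattern in which the stop token is always truncated away. If this pattern is unstable, the generation drifts out of it, but the time it takes has a power-law tail. The exponent is the total instability of the pattern, which is read off from a finite determinant.

The result yields three conclusions. First, heavy tails need no fine-tuning of the weights. Second, one model can have a geometric tail on some prompts and a power law on others. Third, under the condition of our exact result, the prompt affects the exponent only by selecting from a finite list determined by the model and sampler.

**Organization.** Section 2 sets up the cache dynamics and states the main theorem. Section 3 works out explicit transformers. Section 4 discusses earlier work and limitations, and Section 5 concludes. Proofs are in Appendix A.

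## 2 Proposed Approach

We begin with two observations, formalize the dynamics they suggest, and then derive the tail index and its consequences for robust labels.

### 2.1 Key Observations

**A power law needs truncation and unbounded context.** Without truncation, the bound above gives $\mathbb P(L>n)\le(1-c)^n$. If the next-token law depends only on a bounded window of tokens, generation is a finite Markov chain, and $\mathbb P(n<L<\infty)$ again decays exponentially.

**Attention runs on a logarithmic clock.** Attention averages over the context, so the $n$-th token changes the averages by $O(1/n)$. The natural time variable is therefore $t=\log n$. Heuristically, an imbalance with feedback gain $\mu>1$ grows like $Zn^{\mu-1}$ for a random amplitude $Z$. It remains small until position $n$ only if $|Z|\lesssim n^{1-\mu}$, which suggests the exponent $\mu-1$. A proof must control such small probabilities with discrete tokens, several layers and nonlinear interactions between modes.

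### 2.2 Formulation: Cache-Conditioned Dynamics

**The network.** Let $V$ be a finite set of ordinary tokens, and let $\mathrm{eos}$ be the stop token. Consider a causal transformer with $D$ softmax-attention layers, any number of heads, width $d_h$, and no positional encoding. Its position-wise maps, including normalizations and MLPs, are smooth. The tokens $y_1,y_2,\dots$ begin with a fixed nonempty prompt.

Define the *cache* $s_n=(s_n^1,\dots,s_n^D)$ as follows. The component $s^1_n$ is the vector of token frequencies in $y_1,\dots,y_n$. For $l\ge2$, $s_n^l$ is the empirical distribution of the first $n$ inputs to layer $l$. Each head in layer $l$ computes a ratio of two integrals against $s^l_n$. Hence there are maps $\phi$ and $\Phi$ such that, exactly,

$$
s_n=\frac1n\sum_{j\le n}\phi(y_j,s_j),\qquad \text{logits at position }n=\Phi(y_n,s_n). \tag{1}
$$

Here $\phi^l(y,s)$ is the point mass at the input to layer $l$, with $\phi^1(y,s)=\delta_y$. The map $\phi$ is *triangular*: $\phi^l$ depends only on $y$ and $s^1,\dots,s^{l-1}$.

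Attention outputs are convex combinations. We can therefore choose balls, layer by layer, whose interiors contain all hidden states. Let $\mathcal S$ be the set of caches supported on these balls, so that $\phi(y,\mathcal S)\subset\mathcal S$. It is a compact convex subset of the Hilbert space

$$
\mathcal H=\mathbb R^V\times H^{-\sigma}(\mathbb R^{d_h})^{D-1},\qquad \sigma>d_h/2+2 .
$$

The map $h\mapsto\delta_h$ is $C^2$ into the Sobolev space $H^{-\sigma}$. After the attention integrands are cut off smoothly outside the balls, $\phi$ and $\Phi$ are $C^2$ near $\mathcal S$, with bounded derivatives. Also, $\|s_{n+1}-s_n\|=O(1/n)$.

**The sampler.** A *truncation rule* maps the logits to a nonempty kept set $K\subset V\cup\{\mathrm{eos}\}$. At temperature $\tau>0$, the next token has law

$$
p_K(v\mid y,s)\propto \mathbf 1\{v\in K\}\,e^{\Phi_v(y,s)/\tau}.
$$

Let $\mathcal K(y,s)$ be the collection of sets that the rule returns at logits arbitrarily close to $\Phi(y,s)$. For the usual rules it is a singleton except at ties. The output length $L$ is the number of tokens generated, including $\mathrm{eos}$.

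**Traps.** A cache $s^*\in\mathcal S$ is a *trap* if the support $Y$ of its token frequencies satisfies three conditions.

1. For each $y\in Y$, $\mathcal K(y,s^*)=\{K_y\}$ with $K_y\subset Y$. In particular, $\mathrm{eos}$ is not kept.
2. The transition matrix $P_s(y,v)=p_{K_y}(v\mid y,s)$ on $Y$ is irreducible. Denote its stationary law by $\pi_s$.
3. The cache reproduces itself: $f(s^*)=s^*$, where $f(s)=\sum_{y\in Y}\pi_s(y)\phi(y,s)$.

The Jacobian $J=\partial f(s^*)$ has finite rank. The trap is *hyperbolic* if no eigenvalue of $J$ has real part $1$. Its *index* is

$$
\alpha(s^*)=\sum_{\mu\in\operatorname{spec}J}(\operatorname{Re}\mu-1)_+ ,
$$

with eigenvalues counted by algebraic multiplicity.

The index is a finite computation. Write $J=N+EB$, where

$$
N=\sum_y\pi_{s^*}(y)\,\partial_s\phi(y,s^*),\qquad Ea=\sum_y a_y\phi(y,s^*),\qquad B=\partial_s\pi_s|_{s^*}.
$$

Triangularity gives $N^D=0$. By the matrix determinant lemma, the nonzero eigenvalues of $J$ are the roots of the $|Y|\times|Y|$ determinant

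$$
\det\Big(I-\sum_{l=1}^D\mu^{-l}BN^{l-1}E\Big). \tag{2}
$$

A trap is *accessible* from the prompt if, for every $\delta>0$, some unfinished generation of positive probability reaches a position $n\ge1/\delta$ with $y_n\in Y$ and $\|s_n-s^*\|\le\delta$. Lemma 2 shows that one finite string suffices to certify this.

**Surviving trajectories.** To obtain an upper bound, we describe all ways in which the limiting dynamics can avoid stopping. A *surviving trajectory* is a Lipschitz path $s:\mathbb R\to\mathcal S$, together with measurable probability vectors $\nu_t$ on pairs $(y,K)$ with $y\in V$ and $K\subset V$. For almost every $t$, we require that $\nu_t$ charge only pairs with $K\in\mathcal K(y,s(t))$, and that

$$
\dot s=\sum_{y,K}\nu_t(y,K)\phi(y,s)-s,\qquad
\sum_K\nu_t(v,K)=\sum_{y,K}\nu_t(y,K)\,p_K(v\mid y,s)\quad(v\in V). \tag{3}
$$

Every trap gives a constant surviving trajectory.

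**Assumption 1.** There are finitely many traps, possibly none, and all are hyperbolic. Along every surviving trajectory, $s(t)$ is constant and equal to a trap.

### 2.3 Tail Index by Linearization

**Theorem 1 (Tail index).** *Fix the transformer, sampler and prompt.*

*(a) If a hyperbolic trap of index $\alpha$ is accessible, then*
$$\mathbb P(L>n)\ge n^{-\alpha-o(1)}.$$
*If $\alpha=0$, then $\mathbb P(L=\infty)>0$.*

*(b) Suppose that Assumption 1 holds. If no trap is accessible, then $\mathbb P(L>n)\le Ce^{-cn}$ for some $C,c>0$. Otherwise,*
$$\mathbb P(L>n)=n^{-\alpha+o(1)},$$
*where $\alpha$ is the smallest index of an accessible trap.*

Part (a) is local. One accessible hyperbolic trap rules out exponential, Weibull and log-normal tails, whatever the network does elsewhere. Part (b) shows that, under Assumption 1, the only alternatives are an exponential bound, a power law, and nontermination with positive probability.

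Neither part assumes that the sampling noise is nondegenerate. The noise has only finitely many directions, and the kept sets may be very small. Nevertheless, triangularity forces it to excite every unstable mode (Lemma 1).

The proofs do not require the token chain to be aperiodic. They therefore also cover positional encodings of finite period $T$, such as rotary encodings with frequencies in $2\pi\mathbb Q$. One replaces each token by the pair consisting of the token and its position modulo $T$.

### 2.4 Consequences for Robust Statistics

Suppose that $\mathbb P(L>n)=n^{-\alpha+o(1)}$ with $\alpha>0$. Then $L$ is almost surely finite. Its $(1+\epsilon)$-th moment is finite if $\alpha>1+\epsilon$ and infinite if $\alpha<1+\epsilon$. The moment condition of Wang et al. (2026) thus becomes a condition on the roots of (2).

Median labels remain useful when that condition fails. For odd $r$, the median of $r$ independent lengths exceeds $n$ exactly when at least $(r+1)/2$ of them do. Its tail index is therefore $\alpha(r+1)/2$, and it has finite variance whenever $r+1>4/\alpha$.

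## 3 Worked Examples

### 3.1 Setup

Let $|V|=k\ge2$, and embed tokens as one-hot vectors. A head with zero query and key weights writes the frequency vector $x=s^1$ into unused residual coordinates. A linear readout gives

$$
\Phi_v=\beta x_v\quad(v\in V),\qquad \Phi_{\mathrm{eos}}=\beta(1/k-\gamma). \tag{4}
$$

Any further layers have zero output weights. We use top-$k$ sampling, which drops the lowest of the $k+1$ logits. Let $n_p$ be the prompt length, and let $c_p$ be the smallest count in the prompt of a token of $V$.

### 3.2 Output Length Tails

**Theorem 2 (Robust power laws).** *Let $D\ge1$ and $\beta>k\tau$, and let $\gamma>0$ be sufficiently small.*

*(i) If $c_p/(n_p+k)>1/k-\gamma$, then*
$$
\mathbb P(L>n)=n^{-\alpha+o(1)},\qquad \alpha=(k-1)\Big(\frac{\beta}{k\tau}-1\Big).
$$

*(ii) If $c_p/n_p<1/k-\gamma$, then $\mathbb P(L>n)$ decays exponentially.*

*(iii) Fix a prompt as in (i). For all weights $\theta$ in an open neighborhood of this network, $\mathbb P(L>n)=n^{-\alpha(\theta)+o(1)}$, where $\alpha(\theta)$ is positive and continuous.*

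Varying $\beta$ gives every positive exponent. The perturbations in (iii) may involve all weights in all layers. Taking $\alpha<1$ gives an open set of transformers that stop almost surely but have infinite expected output length.

### 3.3 Other Truncation Rules

The same exponents occur under min-$p$ sampling with any threshold in $(0,1)$, and under nucleus sampling with mass $p\in(1-1/k,1)$. Keep the ordinary logits in (4). Use an MLP to make the stop logit very negative at the uniform vector $x^*$, and strictly largest whenever $|x-x^*|\ge\gamma$. Uniform approximation on the simplex provides such an MLP.

For small $\gamma$, the ordinary logits are nearly equal on $|x-x^*|\le\gamma$. Any kept set that omits $\mathrm{eos}$ is then exactly $V$, and can occur only in this region. The proofs of (i) and (iii) apply to all sufficiently long prompts with equal token counts.

## 4 Related Work and More Discussions

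**Output-length distributions.** Wang et al. (2026) motivate our question. Zheng et al. (2026) derive a power law within an assumed probabilistic model of termination. Here the termination probabilities are those of a fixed network, and the exponent is computed from its weights.

**Termination and cache dynamics.** Welleck et al. (2020) and Du et al. (2023) study whether generation stops. Blumer et al. (2026) describe long transformer generations through the empirical cache distribution and a limiting differential equation, and study its convergence. We use the same viewpoint. Our object is the probability of lingering near an unstable equilibrium created by a truncated sampler.

**Urns and stochastic approximation.** Recursion (1) is related to reinforced random walks (Benaïm, 1997). Pemantle (1990) proves that suitably noisy stochastic approximations avoid unstable equilibria. The closest quantitative result we know is that of Oliveira (2009), who obtains the exponent $p-1$ for a two-bin urn with feedback $x^p$. That analysis uses an embedding into independent birth processes, which (1) does not have in general.

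Sums of unstable exponents also govern escape from hyperbolic sets (Bowen and Ruelle, 1975), and polynomial exit probabilities are known for small-noise diffusions near repellers (Bakhtin and Chen, 2021). To our knowledge, Theorem 1 is the first exact tail exponent for a transformer. It allows saddles, Markov-dependent noise and an infinite-dimensional cache.

Our proof uses several standard devices: the Hadamard graph transform, the Poisson-equation decomposition (Benveniste et al., 1990), rotor walks (Holroyd and Propp, 2010), and compactness arguments for differential inclusions (Benaïm et al., 2005).

**More discussion.** The results assume exact arithmetic and no cap on the context length. They do not cover irrational rotary frequencies. The matching upper bound excludes surviving cycles and connections between traps, although the lower bound allows both. We make no empirical claim that traps caused the finite-sample tails reported for Qwen or Llama.

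## 5 Conclusion

A fixed transformer can have a power-law output length, robustly in its weights. Truncation removes the stop token near an equilibrium of the cache, and averaging in attention makes escape polynomially slow. The sum $\sum_i(\operatorname{Re}\mu_i-1)_+$ gives a polynomial lower bound on the tail in general, and its exact exponent under Assumption 1. A natural next step is to locate traps in trained models and compare their indices with repeated-sampling data.

## A Theoretical Analysis

We prove the theorems first and collect the supporting lemmas in Section A.3. Let $\mathcal A_n$ be the event that no stop token occurs through position $n$. Thus $\mathbb P(L>n)=\mathbb P(\mathcal A_{n+n_p})$.

**Notation near a trap.** Fix a hyperbolic trap $s^*$ of index $\alpha$, and put $z_n=s_n-s^*$. Split $\mathcal H=\mathcal H^+\oplus\mathcal H^-$ into $J$-invariant subspaces, corresponding to eigenvalues with real part above and below $1$. Write $z=(z^+,z^-)$ and $\Pi z=z^+$, and let $d=\dim\mathcal H^+<\infty$. We use a Euclidean norm $|\cdot|$ on $\mathcal H^+$ and the equivalent norm $\|z\|=\max(|z^+|,\|z^-\|)$ on $\mathcal H$.

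Choose $\delta_0>0$ so that, on $\|z\|\le\delta_0$, each $y\in Y$ has kept set $K_y$ and $f$ has bounded first and second derivatives. A generation whose current token is in $Y$ stays in $Y$, and cannot stop, while $\|z_n\|\le\delta_0$.

Take an integer $R\ge3$ so large that $Q=R^{J-I}$ satisfies

$$
\|Q|_{\mathcal H^-}\|\le\tfrac14,\qquad \|(Q|_{\mathcal H^+})^{-1}\|\le\tfrac14 .
$$

Set $A=\sqrt R\,Q|_{\mathcal H^+}$. Then

$$
\Lambda:=\det A=R^{\alpha+d/2},\qquad |Av|\ge4\sqrt R\,|v|.
$$

In the local estimates, $c$ and $C$ are independent of $R$, while $C_R$ may depend on $R$. None depends on the radius $\delta$, the position or the history. We always choose $R$ first and then take $\delta$ small.

Let $b(z)=f(s^*+z)-s^*$, and let $F$ be the time-$\log R$ map of $\dot z=b(z)-z$. On $\|z\|\le\delta$ we have $F=Q+\Theta$, where $\Theta(0)=0$ and $\Theta$ is $C_R\delta$-Lipschitz. Extend $\Theta$, and hence $F$, to $\mathcal H$ by radial retraction. The extension of $\Theta$ is $\eta$-Lipschitz with $\eta\le C_R\delta\le1/4$.

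### A.1 Proof of Theorem 1

We estimate the probability of arriving within $n^{-1/2}$ of each possible target in $\mathcal H^+$, and then sum over targets.

**Step 1: Distance from a target.** Let $n_i=n_0R^i$, with $n_0\ge\delta^{-4}$. Fix a horizon $m$ and a target $w\in\mathcal H^+$. Define maps $\chi_i:\mathcal H^-\to\mathcal H^+$ backwards, starting from $\chi_m\equiv w$. Let $\chi_i(x)$ be the solution $v$ of

$$
v=(Q|_{\mathcal H^+})^{-1}\Big[\chi_{i+1}\big(Qx+\Theta^-(v,x)\big)-\Theta^+(v,x)\Big].
$$

If $\chi_{i+1}$ is $\eta$-Lipschitz, the right side is Lipschitz in $(v,x)$ with constant at most $\frac14[\eta(\frac14+\eta)+\eta]\le\eta/2$. The solution therefore exists uniquely, and $\chi_i$ is $\eta$-Lipschitz. Setting $x=0$ gives $|\chi_i(0)|\le\frac12|\chi_{i+1}(0)|$. Hence

$$
|\chi_i(x)|\le2^{i-m}|w|+\eta\|x\|. \tag{5}
$$

By construction, $F$ maps the graph of $\chi_i$ into the graph of $\chi_{i+1}$. Define

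$$
U_i=\sqrt{n_i}\,\big(z^+_{n_i}-\chi_i(z^-_{n_i})\big).
$$

Suppose that $y_{n_i}\in Y$ and $\|z_{n_i}\|\le\delta$. Let $G,W,\zeta$ be the variables of Lemma 1 for the block $[n_i,n_{i+1}]$, and suppose that this block is confined. Comparing the images under $F$ of $z_{n_i}$ and $(\chi_i(z^-_{n_i}),z^-_{n_i})$ gives

$$
|U_{i+1}-AU_i-\zeta^+|\le2\eta\sqrt R\,|U_i|+\eta\|\zeta\|.
$$

By Lemma 1(ii),

$$
|U_{i+1}-A(U_i+G)|\le C_R\delta\,(|U_i|+W). \tag{6}
$$

**Step 2: Upper bound near a trap.** Assume $d\ge1$, and condition on a history with $y_{n_0}\in Y$. Let $I_i$ indicate that $\|z_j\|\le\delta$ for all $j\in[n_0,n_i]$. Put

$$
\psi(u)=(1+|u|)^{-q},\qquad q=2\alpha+d+1 .
$$

We claim that, for large $R$ and then small $\delta$,

$$
\mathbb E\big[I_{i+1}\psi(U_{i+1})\mid y_1,\dots,y_{n_i}\big]\le C(2\log R)^q\Lambda^{-1}I_i\psi(U_i). \tag{7}
$$

We may assume $I_i=1$. On $I_{i+1}=1$ the block is confined, so (6) applies.

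First suppose that $|U_i|\le\log R$. Since $\psi$ is Lipschitz, the left side of (7) is at most $\mathbb E\psi(A(U_i+G))+C_R\delta$. By Lemma 1(iii), replacing $G$ by its Gaussian limit changes this by a quantity that tends to zero uniformly with $\delta$. That Gaussian has density at most $C$. The expression is therefore at most

$$
C\Lambda^{-1}\int\psi+o_\delta(1)\le C'\Lambda^{-1}.
$$

Since $\psi(U_i)\ge(2\log R)^{-q}$, (7) follows.

Now suppose that $x=|U_i|>\log R$. By Lemma 1(i), for small $\delta$, both $|G|\le x/2$ and $C_R\delta(x+W)\le x$ hold outside an event of probability $Ce^{-cx^2}$. When they hold, (6) gives $|U_{i+1}|\ge2\sqrt R\,x-x\ge\sqrt R\,x$. Thus $\psi(U_{i+1})\le2^q\Lambda^{-1}\psi(U_i)$. For large $R$, we also have

$$
Ce^{-cx^2}\le\Lambda^{-1}(1+x)^{-q}\qquad\text{for all }x\ge\log R .
$$

This proves (7).

Iterating (7) gives $\mathbb P(I_m=1,\ |U_m|\le1)\le2^q[C(2\log R)^q/\Lambda]^m$. The ball of radius $\delta$ in $\mathcal H^+$ is covered by $Cn_m^{d/2}$ balls of radius $n_m^{-1/2}$. Summing over their centers $w$ yields

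$$
\mathbb P(I_m=1)\le Cn_0^{d/2}\big[C(2\log R)^qR^{-\alpha}\big]^m. \tag{8}
$$

**Step 3: Proof of (a).** By accessibility and Lemma 2, some history of positive probability has

$$
n_0\ge\delta^{-4},\qquad y_{n_0}\in Y,\qquad \|z_{n_0}\|\le\tfrac14n_0^{-1/2}.
$$

Condition on it, and first assume $d\ge1$. By (5), for all sufficiently large $m$, we have $|U_0|\le1$ for every target with $|w|\le\delta/2$.

Suppose that $y_{n_i}\in Y$, $\|z_{n_i}\|\le\delta$ and $|U_i|\le1$. Consider the event

$$
W\le\delta^{-1/2},\qquad |A(U_i+G)|\le\tfrac12 .
$$

The limiting Gaussian density is at least $c$ on the ball of radius $2$. Apply Lemma 1(iii) to the function $u\mapsto(1-2|A(U_i+u)|)_+$, and Lemma 1(i) to $W$. For small $\delta$, these show that the event has conditional probability at least $c/\Lambda$.

On this event the block is confined, and (6) gives $|U_{i+1}|\le1$. Using Lemma 1(ii) and (5), respectively,

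$$
\|z^-_{n_{i+1}}\|\le(\tfrac14+\eta)\delta+C_R\delta^{3/2}\le\delta,
\qquad
|z^+_{n_{i+1}}|\le\tfrac\delta2+\eta\delta+\delta^2\le\delta .
$$

The induction therefore continues, and

$$
\mathbb P\big(\mathcal A_{n_m},\ |z^+_{n_m}-w|\le n_m^{-1/2}\big)\ge(c/\Lambda)^m .
$$

Choose at least $c(\delta\sqrt{n_m})^d$ targets separated by $3n_m^{-1/2}$. The corresponding events are disjoint. Removing the conditioning gives $\mathbb P(\mathcal A_{n_m})\ge p_0(cR^{-\alpha})^m$, with $p_0>0$ independent of $m$. By monotonicity in $n$,

$$
\liminf_{n\to\infty}\frac{\log\mathbb P(\mathcal A_n)}{\log n}\ge-\alpha+\frac{\log c}{\log R}.
$$

Letting $R\to\infty$ proves the lower bound.

If $\alpha=0$, then $d=0$. Require $W\le\delta^{3/2}\sqrt{n_i}$ in every block. Each block is then confined, and $\|z_{n_{i+1}}\|\le\delta/2+C_R\delta^{3/2}\le\delta$. The failure probabilities sum to at most $\sum_iC_R\exp(-R^i/(C_R\delta))$, which is less than $1$ for small $\delta$. Hence $\mathbb P(L=\infty)>0$.

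**Step 4: Proof of (b).** Fix a large $R$. Choose $\delta$ small enough for Step 2 at every trap, and small relative to the distances between traps. Take $T$ from Lemma 3, and let $n_*$ be large with $2n_*\le n/T$.

By Lemma 3 and a union bound, outside an event of probability $Ce^{-cn_*}$, the event $\mathcal A_n$ forces $s_j$ to be within $\delta$ of a trap for every $j\in[n_*,n/T]$. The constants here may depend on $\delta$. Since the cache moves by $O(1/j)$, it is the same trap throughout.

For small $\delta$, more than half of the first $2n_*$ tokens belong to that trap's set $Y$. Some token in positions $(n_*,2n_*]$ is therefore in $Y$, and so $y_{2n_*}\in Y$. By the definition of accessibility, this is impossible for an inaccessible trap once $\delta$ is small and $n_*$ is large.

If no trap is accessible, taking $n_*=\lfloor n/(2T)\rfloor$ gives the exponential bound. If an accessible trap has index zero, part (a) already proves the assertion.

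Otherwise, take $n_*=\lceil\log^2n\rceil$, so that the exceptional probability is smaller than every power of $n$. Apply (8) at each accessible trap, with $n_0=2n_*$ and $m=\lfloor\log_R(n/(Tn_0))\rfloor$. For the smallest accessible index $\alpha$, this gives

$$
\limsup_{n\to\infty}\frac{\log\mathbb P(\mathcal A_n)}{\log n}\le-\alpha+O\Big(\frac{\log\log R}{\log R}\Big).
$$

Let $R\to\infty$ and combine with (a). $\square$

### A.2 Proof of Theorem 2

**Part (i).** A kept set without $\mathrm{eos}$ equals $V$, and is possible only if $\min_vx_v\ge1/k-\gamma$. Every surviving trajectory thus satisfies

$$
\dot x=\operatorname{softmax}(\beta x/\tau)-x,\qquad \|x-x^*\|_\infty\le k\gamma ,
$$

where $x^*$ is uniform. At $x^*$, the Jacobian of the softmax term is $\mu=\beta/(k\tau)>1$ times the identity on the $(k-1)$-dimensional space of vectors with sum zero. For small $\gamma$, it follows that

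$$
\frac{d}{dt}|x-x^*|^2\ge(\mu-1)|x-x^*|^2 .
$$

Boundedness forces $x\equiv x^*$. The remaining cache components then solve $\dot s^l=s^{*l}-s^l$ for constants $s^{*l}$. Boundedness on all of $\mathbb R$ forces them to be constant too.

There is therefore exactly one trap. The logits depend only on $s^1$, so the only nonzero eigenvalue of $J$ is $\mu$, with multiplicity $k-1$. Assumption 1 holds.

For accessibility, repeatedly append a least frequent token. Every $k$ steps increase the smallest count by at least one. During the $(j+1)$-st group of $k$ steps, the smallest frequency is at least

$$
\frac{c_p+j}{n_p+k+jk}\ge\frac{c_p}{n_p+k}>\frac1k-\gamma .
$$

Every step has kept set $V$ and positive probability. The frequencies tend to $x^*$, so $s_n\to s^*$ by (1). Theorem 1(b) now applies.

**Part (ii).** A least frequent token is dropped, and $\mathrm{eos}$ is kept. The smallest count does not increase, so this remains true at every later step. Bounded logits give a uniform positive stopping probability.

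**Part (iii).** For nearby weights, the same set $\mathcal S$ can be used, and $\phi,\Phi$ vary continuously in $C^2$. Since $I-J$ is invertible, the implicit function theorem gives a nearby fixed point $s^*_\theta$ of $f_\theta$. Triangularity shows, component by component, that it belongs to $\mathcal S$. It is a trap because there is no tie at $s^*$. By (2), it remains hyperbolic and has a continuous index.

As $\theta$ approaches the original weights, all surviving trajectories approach $s^*$ uniformly in time. Otherwise, translate them in time and pass to a limit as in Lemma 3. This would give a surviving trajectory of the original network different from $s^*$.

Near $s^*$, the kept set is always $V$, and (3) reduces to $\dot s=f_\theta(s)-s$. Its time-$\log R$ map differs from $Q$ by a $1/4$-Lipschitz map on a fixed small ball. Let $\Delta_i$, $i\in\mathbb Z$, be the difference of two orbits in that ball. Estimating $\Delta_i^-$ forwards and $\Delta_i^+$ backwards gives

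$$
\sup_i\|\Delta_i\|\le\tfrac12\sup_i\|\Delta_i\| .
$$

Thus $s^*_\theta$ is the only surviving trajectory, and Assumption 1 holds.

Finally, take a sufficiently long finite prefix of the continuation from (i). It has no ties, so it retains positive probability for nearby weights. It satisfies the hypothesis of Lemma 2, whose constants can be chosen uniformly near the original weights. Hence $s^*_\theta$ is accessible, and Theorem 1(b) applies. $\square$

### A.3 Useful Lemmas

We use two published martingale results.

- If a Hilbert-space martingale starts at zero and has increments bounded by constants $a_j$, then $\mathbb P(\sup\|M\|\ge x)\le2\exp(-x^2/(2\sum a_j^2))$ (Pinelis, 1994, Theorem 3.5).
- If the increments of a finite-dimensional martingale array tend uniformly to zero, and their conditional covariances sum in probability to a constant matrix $\Sigma$, then the row sums converge in law to $\mathcal N(0,\Sigma)$ (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device).

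**Lemma 1 (One block).** *There is $a_R\ge1$ with the following property for all sufficiently small $\delta$. Condition on a history at position $n\ge\delta^{-4}$, with $y_n\in Y$ and $\|z_n\|\le\delta$. Call the block* confined *if $\|z_j\|\le a_R\delta\le\delta_0$ throughout $[n,Rn]$. There are random variables $G\in\mathcal H^+$ and $W\ge1$ such that:*

*(i) $\mathbb P(|G|>x)\le Ce^{-cx^2}$ and $\mathbb P(W>x)\le C_Re^{-x^2/C_R}$.*

*(ii) If $W\le\delta\sqrt n$, the block is confined. On any confined block, $\zeta=\sqrt{Rn}\,(z_{Rn}-F(z_n))$ satisfies*
$$\|\zeta\|\le C_RW,\qquad |\zeta^+-AG|\le C_R\delta W .$$

*(iii) As $\delta\to0$, the law of $G$ converges to $\mathcal N(0,\Sigma_R)$ in bounded-Lipschitz distance, uniformly in $n$ and the history. Moreover, $cI\preceq\Sigma_R\preceq CI$.*

*Proof.* By irreducibility, the Poisson equation

$$
g(y,s)-\sum_vP_s(y,v)g(v,s)=\phi(y,s)-f(s)
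$$

has a solution that is bounded and Lipschitz near $s^*$. It is obtained by applying $(I-P_s+\mathbf 1\pi_s)^{-1}$ to the right side.

Let $\varrho$ be the first position after $n$ with $\|z_\varrho\|>\delta_0$. For $n\le j<\varrho$, define

$$
\xi_{j+1}=g(y_{j+1},s_j)-\sum_vP_{s_j}(y_j,v)g(v,s_j),
$$

and set later increments to zero. These are bounded martingale differences. For $1\le u\le R$, put

$$
M(u)=n^{-1/2}\sum_{n<j\le un}\xi_j,\qquad
W=1+\sup_u\|M(u)\|,\qquad
G=\int_{(1,R]}u^{-J}\Pi\,dM(u).
$$

All eigenvalues on $\mathcal H^+$ have real part above $1$, so $\|u^{-J}\Pi\|\le C/u$. The squared increment bounds for $G$ therefore sum to at most $C$, and those for $M$ sum to at most $CR$. This proves (i).

Substitute the Poisson equation into (1). The terms $g(y_j,s_j)-g(y_{j+1},s_j)$ telescope, up to errors $O(1/j)$. Thus $X(u)=u\,z_{\lfloor un\rfloor}$ satisfies, up to the exit position,

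$$
X(u)=z_n+\int_1^ub(X(v)/v)\,dv+n^{-1/2}M(u)+O_R(1/n). \tag{9}
$$

Since $\|b(z)\|\le C\|z\|$, Grönwall's inequality gives $\|X(u)\|\le C_R(\delta+Wn^{-1/2})$. This proves confinement when $W\le\delta\sqrt n$, for a suitable $a_R$.

Let $\bar X$ solve (9) without its last two terms, so that $\bar X(R)=RF(z_n)$. On a confined block, Grönwall's inequality shows that $\Delta=\sqrt n(X-\bar X)$ is bounded by $C_RW$. The derivative of $b$ differs from $J$ by $O_R(\delta)$ between the two paths. Therefore

$$
\Delta(u)=\int_1^uJ\Delta(v)\,\frac{dv}{v}+M(u)+O_R(\delta W).
$$

Variation of constants gives $\Pi\Delta(R)=R^JG+O_R(\delta W)$. Since $\zeta=R^{-1/2}\Delta(R)$, this proves (ii).

For (iii), take any sequence of permitted histories with $\delta\to0$. By (i) and (ii), the block is confined with probability tending to one. Before exit, the conditional covariance of $\Pi\xi_{j+1}$ is a function $\Gamma(y_j,s_j)$ that is Lipschitz in $s_j$. Apply the same Poisson decomposition to this function. Uniformly in $u$, in probability,

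$$
\frac1n\sum_{n\le j<un}\Gamma(y_j,s_j)\longrightarrow(u-1)\Gamma,
\qquad \Gamma=\sum_y\pi_{s^*}(y)\Gamma(y,s^*).
$$

Summation by parts and the martingale central limit theorem give the Gaussian limit, with

$$
\Sigma_R=\int_1^Ru^{-J}\,\Gamma\,(u^{-J})^\top du\qquad\text{on }\mathcal H^+ .
$$

The sequence was arbitrary, so the convergence is uniform. Clearly $\Sigma_2\preceq\Sigma_R\preceq CI$. It remains to prove that $\Sigma_2$ is nonsingular.

Let $\ell=\ell\Pi$ be a linear functional with $\ell\Gamma\ell^\top=0$. For each $y$, the value $\ell g(v,s^*)$ is then constant over the successors $v\in K_y$. The Poisson equation gives

$$
\ell\phi(y,s^*)-\ell s^*=\ell g(y,s^*)-\ell g(v,s^*)\qquad(v\in K_y).
$$

For every nearby $s$, the chain $P_s$ has the same allowed transitions. Averaging against $\pi_s(y)P_s(y,v)$ cancels the right side, so $\sum_y\pi_s(y)\ell\phi(y,s^*)=\ell s^*$. Differentiating in $s$ gives $\ell EB=0$. We have proved that

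$$
\ell\Gamma\ell^\top=0\quad\Longrightarrow\quad\ell J=\ell N. \tag{10}
$$

Now suppose that $\ell\Sigma_2\ell^\top=0$. Then $\ell u^{-J}$ lies in the null space of $\Gamma$ for all $u\in[1,2]$. Differentiating in $\log u$ shows that every $\ell J^i$ lies there too. By (10), $\ell J^{i+1}=\ell J^iN$ for all $i$, and hence $\ell J^D=\ell N^D=0$. Since $J$ is invertible on $\mathcal H^+$, we conclude that $\ell=0$. $\square$

**Lemma 2 (Steering).** *There is $\delta_1>0$ with the following property. Any history with $n_1\ge1/\delta_1$, $y_{n_1}\in Y$ and $\|z_{n_1}\|\le\delta_1$ has an infinite continuation in $Y$ whose finite prefixes have positive probability and along which $\|z_n\|=O(n^{-1}\log^{D-1}n)$.*

*Proof.* Count transitions from position $n_1$ onward. On the $a$-th departure from $y$, choose the successor $v$ with the largest deficit

$$
aP_{s^*}(y,v)-\#\{\text{previous transitions }y\to v\}.
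$$

The deficits sum to $1$, so the chosen transition is allowed. They remain above $-1$, and hence are bounded in absolute value by $|Y|$. The vector $\mathbf c$ of visit counts consequently satisfies $\mathbf c(I-P_{s^*})=O(1)$. Irreducibility gives $\mathbf c=(n-n_1)\pi_{s^*}+O(1)$.

Since $f(s^*)=s^*$, it follows that $\sum_{j=n_1+1}^n(\phi(y_j,s^*)-s^*)=O(1)$. Equation (1) and triangularity now give

$$
n\|z_n^l\|\le C(n_1\delta_1+1)+C\sum_{j=n_1+1}^n\max_{l'<l}\|z_j^{l'}\| ,
$$

where the sum is absent for $l=1$. Induction on $l$ yields

$$
\|z_n\|\le C\,\frac{n_1\delta_1+1}{n}\,\big(1+\log(n/n_1)\big)^{D-1}.
$$

This is at most $C'\delta_1\le\delta_0$ for all $n\ge n_1$ if $\delta_1$ is small. The kept sets therefore remain $K_y$, and every chosen transition has positive probability. $\square$

**Lemma 3 (Localization).** *Under Assumption 1, for every $\delta>0$ there are an integer $T$ and constants $C,c>0$ such that*
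$$
\mathbb P\big(\mathcal A_{Tn},\ s_n\text{ is not within }\delta\text{ of any trap}\big)\le Ce^{-cn}.
$$

*Proof.* Let $K_j$ be the kept set at position $j$. For each $v\in V\cup\{\mathrm{eos}\}$, consider the martingale with increments

$$
\mathbf 1\{y_{j+1}=v\}-p_{K_j}(v\mid y_j,s_j),
$$

started after the prompt and stopped at termination. Outside an event of probability $C\exp(-n/(2T^3))$, all these martingales are bounded by $n/T$ through position $Tn$.

It suffices to find $T$ such that, for $n\ge T$, every unfinished string of positive probability and length $Tn$ obeying these bounds has $s_n$ within $\delta$ of a trap. If no such $T$ exists, choose counterexamples with $T\to\infty$ and $n\ge T$. Define

$$
s^{(T)}(t)=s_j,\qquad \nu_t^{(T)}=\delta_{(y_j,K_j)},\qquad j=\lfloor ne^t\rfloor .
$$

The paths take values in the compact set $\mathcal S$ and are asymptotically equi-Lipschitz on compact time intervals. Along a subsequence, $s^{(T)}\to s$ locally uniformly, and $\nu^{(T)}\to\nu$ weak-$*$ in $L^\infty$ on each such interval.

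Passing to the limit in (1) gives, for $t_1<t_2$,

$$
e^{t_2}s(t_2)-e^{t_1}s(t_1)=\int_{t_1}^{t_2}e^t\sum_{y,K}\nu_t(y,K)\phi(y,s(t))\,dt .
$$

This is the first equation in (3). The martingale bounds, divided by $n$, give the second equation in the same way.

For $v=\mathrm{eos}$, those bounds give $\sum_{y,K}\nu_t(y,K)p_K(\mathrm{eos}\mid y,s(t))=0$ almost everywhere, because no stop token occurred. Thus $\nu_t$ charges only kept sets contained in $V$. Finally, if $K\notin\mathcal K(y,s(t))$, the same holds for all nearby caches. Hence $\nu^{(T)}(y,K)$ vanishes near $t$ for large $T$, and so does its limit.

The limit is a surviving trajectory whose value at time zero is at distance at least $\delta$ from every trap. This contradicts Assumption 1. $\square$
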